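# Efficient estimation of bilateral symmetry from pixel data: unknown noise and sharp smoothness thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An image on the unit disc is symmetric about an axis of unknown angle β and is sampled with noise on a square grid of width Δ. For Lipschitz images, Bissantz, Holzmann and Pawlak gave an asymptotically normal estimate of β and left its efficiency open. We construct a Zernike moment estimate that attains the information bound for a *known* image and a *known* noise law, although it uses neither. The noise may depend on the signal and need not have moments. Outside a set of orientations of polynomially small measure, the centered limit law extends to images of bounded variation and to piecewise Hölder images of any exponent above 1/2. Both smoothness thresholds are sharp. Below exponent 1, no estimate has error of order Δ at every orientation. Below exponent 1/2, none has error of this order even at a random orientation.

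*Key words:* Image analysis, semiparametric efficiency, reflection symmetry, Zernike polynomials, lattice points.

## 1. Introduction

Many objects in optics and biology have a mirror symmetry, and locating its axis is a basic task of image analysis. In confocal microscopy, for example, the axes of the point spread function can be used to reduce the noise in its measurement.

Bissantz, Holzmann and Pawlak (2010), henceforth BHP, treated this task as a semiparametric problem. An image $f$ on the closed unit disc $D$, with a unique axis of angle $\beta$, is observed on a grid of width $\Delta$ with i.i.d. centered errors of variance $\sigma^2$ and finite fourth moment. Their estimate uses the Zernike moments up to a fixed, sufficiently large degree $N$. Its error is $O_P(\Delta)$ if $f$ has bounded variation. For Lipschitz $f$, their Theorem 4 can be written as
$$\Delta^{-1}(\hat\beta_{\Delta,N}-\beta)\xrightarrow{\mathcal L}\mathcal N\bigl(0,\ \sigma^2/\|\partial_\theta f_N\|^2\bigr).\tag{1}$$
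Here $f_N$ is the Zernike partial sum, $\partial_\theta$ is the angular derivative and the norm is that of $L_2(D)$. BHP remark that under bounded variation the discretization bias is as large as the noise, and they pose semiparametric efficiency as an open problem. Pawlak, Panesar and Korytkowski (2021) later gave another algorithm for the angle.

The closest efficiency results concern one-dimensional Gaussian models. Dalalyan, Golubev and Tsybakov (2006) and Dalalyan (2007) estimate the center of symmetry of a periodic signal in white noise, with second-order optimality. Vimond (2010) efficiently estimates shifts between continuously differentiable curves sampled at equidistant points. For asymptotic normality in image registration, see Bigot, Loubes and Vimond (2012). Our problem has the further difficulty that the reflection does not preserve the grid, while the image may be rough.

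In this paper we replace the variance in (1) by
$$\bigl(I\,\|\partial_\theta f\|^2\bigr)^{-1},\tag{2}$$
where $I$ is the Fisher information of the unknown error law, and we show that (2) is optimal for Lipschitz images. The same estimate is efficient for Poisson counts and other signal-dependent noise. We then determine how much smoothness the parametric rate requires. The critical Hölder exponent is $1$ if every orientation must be handled, and $1/2$ for typical orientations.

Several ingredients are classical. Adaptation to an unknown error law goes back to Beran (1974) and Stone (1975). Reaching the efficiency bound through a growing family of moment conditions is an idea of Chamberlain (1987) and Newey (1988). Averaging lattice point errors over rotations is familiar for indicators of domains; see Randol (1969), Colin de Verdière (1977) and Guo (2015). We need such an average for rough functions, with the lattice not translated.

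Section 2 introduces the model and bounds the discretization error. Section 3 presents the estimate, its limit law and its efficiency. Section 4 treats the smoothness thresholds, and Section 5 concludes. All proofs are in the Appendix.

## 2. The Zernike basis and the observational model

### 2.1. Zernike polynomials

Identify the plane with $\mathbb C$ and write $y=\rho e^{i\theta}$. The Zernike polynomials $V_{pq}(y)=R_{pq}(\rho)e^{iq\theta}$, with $|q|\le p$ and $p-|q|$ even, form a complete orthogonal system in $L_2(D)$. The radial part is real, $V_{pq}$ has degree $p$, and $|V_{pq}|\le1$ on $D$. By the Markov–Kellogg inequality, its derivatives of order $l$ are $O(p^{2l})$ on $D$.

We also transform the gray values, using
$$u_k(z)=\cos(k\operatorname{arccot}z),\qquad k\ge0,$$
with $\operatorname{arccot}z\in(0,\pi)$. These functions satisfy $|u_k|\le1$ and $|u_k'|\le k$, and their span is dense in $C([-\infty,\infty])$.

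### 2.2. Observational model

Let $\Delta=2/m$. As in BHP, the lattice $\mathcal G$ is $\Delta\mathbb Z^2$ for odd $m$ and $\Delta(\mathbb Z+\frac12)^2$ for even $m$. Put $\mathcal G_D=\mathcal G\cap D$.

A *template* is a measurable family $(P_y)_{y\in D}$ of distributions on $\mathbb R$ with $P_{\bar y}=P_y$. We observe independent variables
$$Z_x\sim P_{e^{-i\beta}x},\qquad x\in\mathcal G_D.\tag{3}$$
The template is fixed and unknown, and $\beta\in[0,2\pi)$. Estimation errors are reduced modulo $\pi$ to $[-\pi/2,\pi/2)$. The words *even* and *odd* refer to the map $y\mapsto\bar y$.

The model of BHP is the *additive model*. There $P_y$ is the law of $g(y)+\epsilon$ for a bounded even Borel function $g$, and $f(x)=g(e^{-i\beta}x)$.

**Assumption 1.** If $P_{e^{2ib}\bar y}=P_y$ for almost all $y$, then $b\in\pi\mathbb Z$.

This says that the axis is unique. We consider two regularity conditions.

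**Assumption 2.** The $P_y$ have densities $\xi_y^2$, with $\xi_y\ge0$, with respect to a $\sigma$-finite measure $\nu$, and $y\mapsto\xi_y\in L_2(\nu)$ is Lipschitz.

This holds in the additive model if $g$ is Lipschitz and $\epsilon$ has finite Fisher information. It holds for Poisson counts with mean $g$ if $\sqrt g$ is Lipschitz.

Let $d_{BL}(P,Q)=\sup|\int u\,d(P-Q)|$, where $u$ ranges over the $1$-Lipschitz functions bounded by $1$.

**Assumption 3.** There are $s\in(\frac12,1]$, $L<\infty$ and Borel functions $\omega_h\ge0$, $0<h\le1$, such that $\int_D\omega_h\le Lh$ and
$$d_{BL}(P_y,P_{y'})\le Lh^s+\omega_h(y)\qquad\text{whenever }|y-y'|\le h.$$

Assumption 2 implies Assumption 3 with $s=1$. For Poisson counts, and in the additive model with *any* error law, $d_{BL}(P_y,P_{y'})\le|g(y)-g(y')|$. Assumption 3 therefore covers the following images.

- Bounded functions that are uniformly $s$-Hölder on the pieces cut out by finitely many rectifiable curves. Take $\omega_h=2$ within distance $h$ of the curves and $\omega_h=0$ elsewhere.
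- Functions of bounded variation. Since the data are point values, we use Pierpont's pointwise definition: the oscillations over the cells of any square net of width $h$ sum to $O(1/h)$. This includes the Hardy and Arzelà classes [Clarkson and Adams (1933)]. Take four nets of width $4h$, staggered by $2h$, and let $\omega_h(y)$ be the sum of the oscillations over the cells containing $y$.

### 2.3. Discretization error

For a bounded Borel function $F$ of compact support, define
$$\mathcal Q_\beta F=\Delta^2\sum_{x\in\mathcal G}F(e^{-i\beta}x)-\int F.$$
Let $\mathcal C_s$ be the class of Borel functions $F$ on the plane that vanish outside $D$, satisfy $|F|\le1$, and have the following property. For each $h\in(0,1]$ there is $\omega_h\ge0$ with $\int\omega_h\le h$ such that $|F(y)-F(y')|\le h^s+\omega_h(y)$ for $|y-y'|\le h$.

**Lemma 1.** *Let $\frac12<s\le1$. Uniformly over $F\in\mathcal C_s$,*
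$$\sup_\beta|\mathcal Q_\beta F|\le C\Delta^s,\qquad\int_0^{2\pi}|\mathcal Q_\beta F|\,d\beta\le C\Delta^{1+(2s-1)/12}.\tag{4}$$

For a function $\phi(y,z)$ on $D\times\mathbb R$, write $P_y\phi=\int\phi(y,z)P_y(dz)$ and $F_\phi(y)=1_D(y)P_y\phi$. Let $\mu(dy,dz)=P_y(dz)\,dy$, with $L_2$ norm $\|\cdot\|_\mu$. Let $M(\phi)$ be the largest of the supremum norms of $\phi$, $\partial_z\phi$, $\nabla_y\phi$ and $\nabla_y^2\phi$. Under Assumption 3,
$$F_\phi\in CM(\phi)\,\mathcal C_s.\tag{5}$$
Indeed, $|P_y\phi-P_{y'}\phi|\le M(\phi)\{|y-y'|+d_{BL}(P_y,P_{y'})\}$, and the $h$-neighborhood of $\partial D$ has area $O(h)$.

Under Assumption 2, no averaging is needed.

**Lemma 2.** *Under Assumption 2 there are $\eta_\Delta\to0$ such that, for all $\beta$ and all smooth real $\phi$ with $M(\phi)<\infty$,*
$$|\mathcal Q_\beta F_\phi|\le\eta_\Delta\Delta\|\phi\|_\mu+CM(\phi)\Delta^{37/36}.$$

The sequence $\eta_\Delta$ may decay very slowly. Since it multiplies only $\|\phi\|_\mu$, the number of moments can still grow at a rate that does not depend on the image.

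## 3. Efficient reflection estimation

### 3.1. Moment conditions and information

For $j=(p,q,k)$ with $1\le q\le p$, $p-q$ even and $k\ge0$, put
$$a_j=\int V_{pq}^*u_k\,d\mu,\qquad\phi_j(y,z)=\operatorname{Im}V_{pq}^*(y)\,u_k(z),$$
where $^*$ denotes complex conjugation. By symmetry, $a_j$ is real and $\int\phi_j\,d\mu=0$. Define
$$\Lambda\phi=-\int\partial_\theta\phi\,d\mu,\qquad J=\sup_{\phi\in\operatorname{span}\{\phi_j\}}\bigl\{2\Lambda\phi-\|\phi\|_\mu^2\bigr\}.\tag{6}$$
Then $\Lambda\phi_j=qa_j$.

Definition (6) imitates Huber's definition of the information for location,
$$I=\sup\bigl\{(Eu'(\epsilon))^2/Eu(\epsilon)^2:\ u\in C_c^1,\ Eu(\epsilon)^2>0\bigr\}.\tag{7}$$
This equals $\int(p_\epsilon')^2/p_\epsilon$ if $\epsilon$ has an absolutely continuous density $p_\epsilon$, and is infinite otherwise [Huber (1981), Chapter 4].

**Proposition 1.** *Under Assumption 1, $J\in(0,\infty]$. Moreover:*

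*(a) Under Assumption 2, $J=4\int_D\|\partial_\theta\xi_y\|_\nu^2\,dy<\infty$.*

*(b) In the additive model, $J=I\|\partial_\theta g\|^2$, where the norm is infinite unless the weak derivative lies in $L_2(D)$.*

For Poisson counts, (a) gives $J=4\|\partial_\theta\sqrt g\|^2$.

### 3.2. Estimation

Let $N=\lceil\log m\rceil$. Vectors below are indexed by the $j$ with $p,k\le N$, and $\Phi=(\phi_j)$. Set
$$\hat A_j=\Delta^2\sum_{x\in\mathcal G_D}V_{pq}^*(x)u_k(Z_x),\qquad\hat S_j(b)=\operatorname{Im}(e^{iqb}\hat A_j).$$
Thus $\hat S(b)=\Delta^2\sum_x\Phi(e^{-ib}x,Z_x)$.

Let $\check\beta$ be the smallest minimizer of $|\hat S(b)|^2$ on $[0,\pi]$. Apart from its weights, this is the contrast function of BHP, summed over the transformed images. We correct $\check\beta$ by one weighted Newton step. Put
$$\hat d=\hat S'(\check\beta),\qquad\hat\Gamma=\Delta^2\sum_{x\in\mathcal G_D}(\Phi\Phi^T)(e^{-i\check\beta}x,Z_x),$$
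$$\hat w=(\hat\Gamma+N^{-1}\mathrm{Id})^{-1}\hat d,\qquad\hat J=\hat w^T\hat d,\qquad\tilde\beta=\check\beta-\frac{\hat w^T\hat S(\check\beta)}{\hat J}.$$
If $\hat J=0$, set $\tilde\beta=\check\beta$. The following is our main result.

**Theorem 1.** *Suppose that Assumptions 1 and 3 hold. There are Borel sets $\mathcal E_\Delta\subset[0,2\pi)$, depending on the template and of measure $O(\Delta^{(2s-1)/30})$, such that for every sequence $\beta=\beta_\Delta\notin\mathcal E_\Delta$,*
$$\Delta^{-1}(\tilde\beta-\beta)\xrightarrow{\mathcal L}\mathcal N(0,1/J),\qquad\hat J\xrightarrow{P}J.\tag{8}$$
*For $J=\infty$, the first limit is the point mass at zero. If $c_\alpha$ is the standard normal $(1-\alpha/2)$-quantile, the interval*
$$\tilde\beta\pm c_\alpha\Delta\hat J^{-1/2}$$
*has asymptotic coverage at least $1-\alpha$, and exactly $1-\alpha$ if $J<\infty$.*

*Under Assumption 2, all of this holds with $\mathcal E_\Delta=\emptyset$.*

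In particular, (8) holds under Assumptions 1 and 3 when $\beta$ is random with any density. By the Borel–Cantelli lemma, it also holds for almost every fixed $\beta$ along the grid sizes $m=2^l$.

The next result shows that, under Assumption 2, knowing the template would not help.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and fix $\beta$. Let $\lambda\ge0$ be bounded, continuous and nondecreasing. Every sequence of estimates $\hat\beta$, even one that uses the template, satisfies*
$$\lim_{T\to\infty}\liminf_{\Delta\to0}\sup_{|b-\beta|\le T\Delta}E_b\,\lambda\bigl(\Delta^{-1}|\hat\beta-b|\bigr)\ge E\,\lambda\bigl(|\mathcal N(0,1/J)|\bigr).$$
*Equality holds for $\tilde\beta$.*

**Remark 1.** The ratio of (2) to the variance in (1) is
$$\frac1{\sigma^2I}\cdot\frac{\|\partial_\theta f_N\|^2}{\|\partial_\theta f\|^2}\le1,$$
with $N$ the fixed degree of BHP. Equality requires Gaussian errors and an image whose nonradial part is a polynomial of degree at most $N$. In all other cases the improvement is strict.

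**Remark 2.** If $I=\infty$ or $\partial_\theta g\notin L_2(D)$, Theorem 1 gives error $o_P(\Delta)$ outside $\mathcal E_\Delta$. For Lipschitz $g$ and $I=\infty$, one may also add independent $\mathcal N(0,\eta^2)$ variables to the data. The new errors have finite information, which by (7) tends to infinity as $\eta\to0$. This gives an arbitrarily small limit variance at every orientation.

**Remark 3.** A point spread function typically has two axes. If the template has exactly $l$ axes, the proof of Theorem 1 applies when $\check\beta$ is sought in an interval that contains $\beta$ and has fixed length less than $\pi/l$.

## 4. Smoothness thresholds

We now show that neither smoothness exponent in Theorem 1 can be lowered, whatever estimate is used.

**Theorem 3.** *Consider the additive model with standard normal errors, and let $\hat\beta$ be any sequence of estimates.*

*(a) For each $s\in(0,1)$ there are an even $s$-Hölder function $g$ with a unique axis and an angle $\beta$ for which $\Delta^{-1}(\hat\beta-\beta)$ is not bounded in probability.*

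*(b) For each $s\in(0,\frac12)$ there is an even $s$-Hölder function $g$ with a unique axis for which $\Delta^{-1}(\hat\beta-\beta)$ is not bounded in probability when $\beta$ is uniform on $[0,2\pi)$.*

Part (a) also shows that the exceptional sets in Theorem 1 cannot be removed when $s<1$.

The two exponents reflect two spacings. Grid points are $\Delta$ apart, while the circles that carry them are only about $\Delta^2$ apart. A Hölder perturbation on these scales can have height $\Delta^s$ and $\Delta^{2s}$, respectively, and it can hide a rotation of comparable size.

## 5. Conclusions

For Lipschitz images with finite information, ignorance of the image and of the noise law costs nothing to first order. This answers the efficiency question of BHP. At typical orientations the same limit law holds for bounded variation and for all Hölder exponents above $1/2$, and this threshold is sharp.

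Three questions remain open: the endpoint $s=1/2$, convergence for almost every $\beta$ along all grid sizes, and the bound of Theorem 2 under Assumption 3 alone. Our results are asymptotic for a fixed template, and we have not studied finite sample performance.

## Appendix: Technical details

Constants $C$ do not depend on $\Delta$, $\beta$ or $N$. *Pixels* are the squares of side $\Delta$ that tile the plane and are centered at the points of $e^{-i\beta}\mathcal G$. We use the following known facts.

- The number $r(n)$ of representations of $n\ge1$ as a sum of two squares is $O(n^\delta)$ for every $\delta>0$. Since $\mathcal G\subset\frac\Delta2\mathbb Z^2$, a circle about $0$ of bounded radius contains $O(\Delta^{-\delta})$ grid points.
- The Stein–Tomas theorem states that $\|\widehat G\|_{L_2(S^1)}\le C\|G\|_{L_{6/5}(\mathbb R^2)}$, where $\widehat G(v)=\int G(y)e^{-iv\cdot y}dy$ [Tomas (1975); Stein (1993), Chapter IX].
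- A Lipschitz map from $D$ into a Hilbert space is Fréchet differentiable almost everywhere [Benyamini and Lindenstrauss (2000), Chapter 6].

### A.1. Proof of Lemma 1

Compare $F(y)$ with its value at the center of the pixel containing $y$. This gives $|\mathcal Q_\beta F|\le C\Delta^s+\int\omega_\Delta$, which is the first bound.

For the second, fix a smooth radial probability density $\chi$ supported in $\{|y|\le\frac14\}$. Let $T_h$ be convolution with $\chi_h=h^{-2}\chi(\cdot/h)$, and write $[H]=\int_0^{2\pi}|\mathcal Q_\beta H|\,d\beta$.

*Step 1.* Let $G$ be bounded and supported in $2D$, let $\Delta^2\le h\le1$, and let $\delta>0$ be small. We claim that
$$[T_hG]\le C\Delta^{1-\delta}h^{-1/2}\|G\|_2,\tag{9}$$
$$[T_hG]\le C\Delta^2h^{-5/3}\|G\|_{6/5},\tag{10}$$
$$[H]\le C\Delta^{-\delta}\int|G(y)|\Bigl(1+\frac{\Delta^2}{h|y|}\Bigr)dy\qquad\text{if }|H|\le T_h|G|.\tag{11}$$

Put $t_n=2\pi\sqrt n/\Delta$, $\kappa(t)=(1+ht)^{-10}$ and $\tau(t)^2=\int_0^{2\pi}|\widehat G(te^{ib})|^2db$. Poisson summation and the decay of $\widehat\chi$ give
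$$[T_hG]\le C\sum_{n\ge1}r(n)\kappa(t_n)\tau(t_n).\tag{12}$$
The rescaled Stein–Tomas inequality is $\tau(t)\le Ct^{-1/3}\|G\|_{6/5}$. Together with
$$\sum_{k\in\mathbb Z^2\setminus\{0\}}(|k|/\Delta)^{-1/3}(1+h|k|/\Delta)^{-10}\le C\Delta^{1/3}(\Delta/h)^{5/3},$$
it proves (10).

For (9), let $\tau_1(t)^2=\int_0^{2\pi}(|\widehat G|^2+|\nabla\widehat G|^2)(te^{ib})\,db$. The fundamental theorem of calculus gives $\tau(t)^2\le2\int_t^{t+1}\tau_1^2$. Plancherel's formula and the support condition give $\int_0^\infty t\,\tau_1(t)^2dt\le C\|G\|_2^2$. An interval $[t-1,t]$ contains at most $1+C\Delta^2t\le C(1+ht)$ of the points $t_n$, and these satisfy $\kappa(t_n)\le C\kappa(t)$. Hence
$$\sum_nt_n\kappa(t_n)\tau(t_n)^2\le C\|G\|_2^2.$$
Using $r(n)^2\le Cn^\delta$ and comparing with an integral, we also have
$$\sum_nr(n)^2\kappa(t_n)/t_n\le C\Delta(\Delta/h)^{1+2\delta}\le C\Delta^{2-2\delta}/h.$$
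The Cauchy–Schwarz inequality in (12) now yields (9).

For (11), fix $y\in2D$. For $x\in\mathcal G$, the set of $\beta$ with $|e^{-i\beta}x-y|\le h$ has measure at most $Ch/(|y|+h)$. It is empty unless $\bigl||x|-|y|\bigr|\le h$. Since $4|x|^2/\Delta^2$ is an integer, at most $C\Delta^{-\delta}\{1+h(|y|+h)/\Delta^2\}$ grid points satisfy this condition. Therefore
$$\Delta^2\sum_{x\in\mathcal G}\int_0^{2\pi}\chi_h(e^{-i\beta}x-y)\,d\beta\le C\Delta^{-\delta}\Bigl(1+\frac{\Delta^2}{h|y|}\Bigr).$$
Integrating against $|G(y)|$ and using $|\int H|\le\|G\|_1$ proves (11).

If $\|G\|_\infty\le C$ and $\|G\|_1\le Ch$, then $\|G\|_{6/5}\le Ch^{5/6}$. Splitting at $|y|=\sqrt h$ also gives $\int|G(y)|/|y|\,dy\le C\sqrt h$. For such $G$, the right sides of (10) and (11) are at most
$$C\Delta^2h^{-5/6}\qquad\text{and}\qquad C\Delta^{-\delta}(h+\Delta^2h^{-1/2}),\tag{13}$$
respectively.

*Step 2.* We may assume that $\Delta$ is small, and that $\omega_h$ is at most $2$ and is supported in $2D$. Let $\gamma=4/(2s+1)\in[\frac43,2)$, so that
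$$\gamma s=2-\frac\gamma2=1+\frac{2s-1}{2s+1}.$$
Put $h_l=2^{-l}\Delta^{1/2}$ for $0\le l\le l_*$, where $h_*=h_{l_*}\in[\Delta^\gamma,2\Delta^\gamma)$. With $G_h=(T_h-T_{2h})F$,
$$F=T_{h_0}^2F+\sum_{l=1}^{l_*}(T_{h_l}+T_{2h_l})G_{h_l}+(F-T_{h_*}^2F).$$
By (12), the first term contributes $O(\Delta^5)$ to $[F]$.

The function $G_h$ is supported in $2D$ and satisfies $|G_h|\le2(h^s+\omega_h)$. Write $G_h=G_h'+G_h''$ with $|G_h'|\le2h^s1_{2D}$ and $|G_h''|\le2\omega_h$. By (9), each $G_h'$ contributes at most
$$C\Delta^{1-\delta}h^{s-1/2}\le C\Delta^{1+(2s-1)/4-\delta}.$$
For $G_h''$, use the first bound in (13) if $h\ge\Delta^{12/11}$ and the second otherwise. Its contribution is at most $C\Delta^{-\delta}(\Delta^{12/11}+\Delta^{\gamma s})$.

Finally, if $|y'-y|\le h/4$, then $y$ and all points entering the average $T_h^2F(y)$ lie within $h$ of $y'$. Thus $|F-T_h^2F|(y)\le2h^s+2\omega_h(y')$. Averaging over $y'$ gives
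$$|F-T_h^2F|\le2h^s1_{2D}+2T_h\omega_h.$$
By (11) and (13), the last term of the decomposition contributes at most $C\Delta^{\gamma s-\delta}$.

There are $O(\log m)$ terms. Each of $\frac1{11}$, $\frac{2s-1}4$ and $\frac{2s-1}{2s+1}$ exceeds $\frac{2s-1}{12}$, so a small enough $\delta$ gives (4). ∎

### A.2. Proof of Lemma 2

Write $M=M(\phi)$ and $\tilde F(y)=F_\phi(y/\max(1,|y|))$. This function has Lipschitz constant at most $CM$. Let $D_\beta$ be the union of the pixels $\Pi_c$ with center $c\in D$, and put $\mathcal BH=\int_{D_\beta}H-\int_DH$. Then
$$\mathcal Q_\beta F_\phi=\sum_{c\in D}\int_{\Pi_c}\{\tilde F(c)-\tilde F(y)\}\,dy+\mathcal B\tilde F.\tag{14}$$

*The boundary term.* This is a geometric error in the sense of Pawlak and Liao (2002). For $q\ge0$, the modulus of $\mathcal Q_\beta(1_Dy^q)$ does not depend on $\beta$. Lemma 1 with $s=1$ therefore bounds it by $C(q+1)\Delta^{13/12}$ for every $\beta$. Adding the error of the midpoint rule, we get for $q\le1/\Delta$
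$$|\mathcal B(y^q)|\le C(q+1)\Delta^{13/12}+Cq^2\Delta^2.$$

By Jackson's theorem, $\tilde F$ is uniformly within $CM/K$ of a trigonometric polynomial of degree $K$ on $\partial D$, whose coefficients are $O(M)$. Extend this polynomial to a combination $H$ of the functions $y^q$ and $\bar y^q$, $0\le q\le K$. For $K\le1/\Delta$ we have $|\tilde F-H|\le CM(K^{-1}+K^2\Delta)$ within distance $\Delta$ of $\partial D$. Hence
$$|\mathcal B\tilde F|\le CM(\Delta/K+K^2\Delta^{13/12}+K^3\Delta^2).$$
For $K\asymp\Delta^{-1/36}$, this is $O(M\Delta^{37/36})$.

*The sum in (14).* The $O(1/\Delta)$ pixels not contained in $D$ contribute $O(M\Delta^2)$. For $y$ in any other pixel $\Pi_c$, Assumption 2 gives
$$P_y\phi-P_c\phi=(y-c)\cdot P_c\nabla_y\phi+2\langle\phi(c,\cdot)\xi_c,\ \xi_y-\xi_c\rangle_\nu+O(M\Delta^2).$$
The first term integrates to zero over $\Pi_c$. Let $\bar\xi_c$ be the average of $\xi$ over $\Pi_c$. The second term contributes at most
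$$2\Bigl(\Delta^2\sum_cP_c\phi^2\Bigr)^{1/2}\Bigl(\Delta^2\sum_c\|\bar\xi_c-\xi_c\|_\nu^2\Bigr)^{1/2}.$$
By (4) and (5), the first square root is at most $\|\phi\|_\mu+CM\Delta^{1/2}$.

At points of differentiability, define
$$e_\Delta(y)=\Delta^{-1}\sup_{y'\in D,\ |y'-y|\le2\Delta}\|\xi_{y'}-\xi_y-\nabla\xi_y(y'-y)\|_\nu.$$
This function is uniformly bounded and tends to zero almost everywhere, so $\|e_\Delta\|\to0$. The midpoint rule is exact for affine maps, so $\|\bar\xi_c-\xi_c\|_\nu\le2\Delta e_\Delta(y)$ for almost every $y\in\Pi_c$. The second square root is therefore at most $2\Delta\|e_\Delta\|$. The lemma follows with $\eta_\Delta=4\|e_\Delta\|$. ∎

### A.3. Proof of Proposition 1

We begin with the divisor argument of BHP. Suppose that some $l\ge2$ divides $q$ whenever $a_{(p,q,k)}\ne0$. By completeness of the Zernike system, each function $y\mapsto P_yu_k$ is then invariant almost everywhere under rotation by $2\pi/l$. The $u_k$ determine distributions, so the same holds for $P_y$. This makes $\pi/l$ a second axis, contrary to Assumption 1.

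Hence there are finitely many nonzero $a_j$ whose frequencies $q$ have greatest common divisor $1$. In particular, $J>0$. Also, for some $c_0>0$ and all large $N$,
$$\sum_{j:\ p,k\le N}a_j^2\sin^2(qv)\ge c_0v^2,\qquad|v|\le\pi/2.\tag{15}$$

By the Stone–Weierstrass theorem, the products of polynomials in $y$ with the $u_k$ span a dense subspace of $L_2(\mu)$. Since $\mu$ is symmetric, the closed span of the $\phi_j$ consists of all odd functions in $L_2(\mu)$. By the Riesz theorem, $J<\infty$ if and only if there is an odd $\ell\in L_2(\mu)$ with
$$\Lambda\phi_j=\langle\phi_j,\ell\rangle_\mu\quad\text{for all }j,\tag{16}$$
and then $J=\|\ell\|_\mu^2$. For $k=0$ the left side vanishes. Thus the odd function $y\mapsto P_y\ell$ is orthogonal to all odd polynomials, and
$$P_y\ell=0\quad\text{for almost every }y.\tag{17}$$

(a) The angular derivative of the Lipschitz function $P_y\phi_j$ integrates to zero. Hence
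$$\Lambda\phi_j=2\int_D\langle\phi_j(y,\cdot)\xi_y,\partial_\theta\xi_y\rangle_\nu\,dy.$$
On $\{\xi_y=0\}$ the right difference quotients are nonnegative and the left ones nonpositive, so $\partial_\theta\xi_y=0$ there. Thus (16) holds with $\ell=2\partial_\theta\xi/\xi$, and (a) follows.

(b) Both factors are positive, the second by Assumption 1. Suppose first that $J<\infty$. For a polynomial $v$ and $u=u_k$,
$$-\int_D\partial_\theta v\;P_yu\,dy=\int_Dv\,P_y(u\ell)\,dy.$$
For odd $v$ this is (16), and for even $v$ both sides vanish. By approximation, $P_yu$ has the weak angular derivative $P_y(u\ell)\in L_2(D)$ for every $u\in C([-\infty,\infty])$.

The map $t\mapsto E\arctan(t+\epsilon)$ has a continuous positive derivative, and $g$ is bounded. Taking $u=\arctan$ and applying the chain rule on almost every circle gives $\partial_\theta g\in L_2(D)$. For $u\in C_c^1$, the chain rule now gives
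$$\partial_\theta g(y)\,Eu'(g(y)+\epsilon)=P_y(u\ell)$$
outside a null set. By separability, this null set can be chosen independently of $u$. The Cauchy–Schwarz inequality and (7) yield $I(\partial_\theta g(y))^2\le P_y\ell^2$. Therefore $I\|\partial_\theta g\|^2\le J$.

Conversely, suppose that both factors are finite. For $\phi\in\operatorname{span}\{\phi_j\}$, the angular derivative of $E\phi(y,g(y)+\epsilon)$ integrates to zero. Integration by parts in $z$ then gives
$$\Lambda\phi=\int_D\partial_\theta g\;P_y(\partial_z\phi)\,dy\le\sqrt I\,\|\partial_\theta g\|\,\|\phi\|_\mu.$$
Hence $J\le I\|\partial_\theta g\|^2$. ∎

### A.4. Proof of Theorem 1

Write $\tilde O(\Delta^a)$ for a term that is $O_P(N^C\Delta^a)$ for some $C$. There are $O(N^3)$ indices, so the choice of vector or matrix norm is immaterial. Note that $M(V_{pq}^*u_k)\le CN^4$.

*Step 1: the moments.* We have $e^{iq\beta}E\hat A_j=a_j+B_j(\beta)$, where $B_j(\beta)=\mathcal Q_\beta F_{V_{pq}^*u_k}$. Under Assumption 2, take $\mathcal E_\Delta=\emptyset$. Then (4) and (5) with $s=1$ give $B_j(\beta)=\tilde O(\Delta)$. Otherwise, take
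$$\mathcal E_\Delta=\bigl\{\beta:\ \max_j|B_j(\beta)|>\Delta^{1+(2s-1)/30}\bigr\}.$$
By (4), (5) and Markov's inequality, this set has measure $O(N^7\Delta^{(2s-1)/20})$, which is $O(\Delta^{(2s-1)/30})$.

In both cases $\operatorname{Var}\hat A_j\le C\Delta^2$. So, for $\beta\notin\mathcal E_\Delta$,
$$\max_j|e^{iq\beta}\hat A_j-a_j|=\tilde O(\Delta).$$
Let $S_j(b)=a_j\sin(q(b-\beta))$. It follows that $\hat S-S$ and $\hat S'-S'$ are $\tilde O(\Delta)$, uniformly in $b$.

*Step 2: the initial estimate.* Adding $\pi$ to $\check\beta$ multiplies the $j$th coordinates of $\hat S$, $\hat d$ and $\hat w$ by $(-1)^q$. It changes neither $\hat J$ nor the Newton correction. We may therefore assume $|\check\beta-\beta|\le\pi/2$. Since $|\hat S(\check\beta)|\le|\hat S(\beta)|=\tilde O(\Delta)$, we get $S(\check\beta)=\tilde O(\Delta)$. By (15), $\check\beta-\beta=\tilde O(\Delta)$.

*Step 3: the population weights.* Put
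$$d=(qa_j)_j,\qquad\Gamma=\int\Phi\Phi^Td\mu,\qquad w=(\Gamma+N^{-1}\mathrm{Id})^{-1}d,\qquad\psi_N=w^T\Phi.$$
Then $|w|$ and $M(\psi_N)$ are bounded by powers of $N$. By (6),
$$J_N:=w^Td=\max_v\{2v^Td-v^T\Gamma v-|v|^2/N\}\uparrow J.$$
Also $\Lambda\psi_N=J_N$ and $\|\psi_N\|_\mu^2\le J_N$. If $J<\infty$, then (16) gives
$$\|\psi_N-\ell\|_\mu^2=J-2J_N+\|\psi_N\|_\mu^2\le J-J_N\to0.\tag{18}$$

*Step 4: linearization.* Steps 1 and 2 give $\hat d-d=\tilde O(\Delta)$. Replacing $\check\beta$ by $\beta$ changes $\hat\Gamma$ by $\tilde O(\Delta)$. The resulting entries have variance $O(\Delta^2)$ and, by (4) and (5), bias $\tilde O(\Delta^s)$. Both regularized inverses have norm at most $N$. Hence $\hat w-w$ and $\hat J-J_N$ are $\tilde O(\Delta^{1/2})$, and in particular $\hat J\to J$ in probability.

Since $|\hat S_j''|\le CN^2$, we have $\hat S(\beta)=\hat S(\check\beta)+\hat d(\beta-\check\beta)+\tilde O(\Delta^2)$. Substituting into the definition of $\tilde\beta$ gives
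$$\Delta^{-1}J_N(\tilde\beta-\beta)=-\Delta^{-1}w^T\hat S(\beta)+\tilde O(\Delta^{1/2}).$$
Define
$$\zeta_y(z)=\psi_N(y,z)-P_y\psi_N,\qquad U_\Delta=\Delta\sum_{x\in\mathcal G_D}\zeta_{e^{-i\beta}x}(Z_x).$$
Because $\int\psi_N\,d\mu=0$,
$$\Delta^{-1}w^T\hat S(\beta)=U_\Delta+\Delta^{-1}\mathcal Q_\beta F_{\psi_N}.$$
Under Assumption 2, the last term tends to zero by Lemma 2, since $\|\psi_N\|_\mu^2\le J<\infty$. In the other case, it equals $\Delta^{-1}\sum_jw_j\operatorname{Im}B_j(\beta)$ and tends to zero by the definition of $\mathcal E_\Delta$. Thus
$$\Delta^{-1}J_N(\tilde\beta-\beta)=-U_\Delta+o_P(1).\tag{19}$$

*Step 5: the limit.* The summands of $U_\Delta$ are independent, centered and bounded by $CN^C\Delta$. Applying the first bound in (4) to $F_{\psi_N^2}$ and $F_{\psi_N}^2$ gives
$$\operatorname{Var}U_\Delta=\|\psi_N\|_\mu^2-\int_D(P_y\psi_N)^2dy+o(1).$$
If $J<\infty$, this tends to $J$ by (17) and (18). Lindeberg's theorem and (19) then give all the assertions.

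If $J=\infty$, then $\operatorname{Var}(J_N^{-1/2}U_\Delta)\le1+o(1)$ and $\hat J/J_N\to1$ in probability. Every subsequence thus has a further subsequence along which $\Delta^{-1}\hat J^{1/2}(\tilde\beta-\beta)$ converges to $\mathcal N(0,v)$ for some $v\in[0,1]$. This gives the coverage bound and, since $\hat J\to\infty$, also (8). ∎

### A.5. Proof of Theorem 2

Let $\mathbb P_b$ be the law of the data at angle $b$. We have shown that $U_\Delta\to\mathcal N(0,J)$ under $\mathbb P_\beta$. The local asymptotic minimax theorem [Hájek (1972); van der Vaart and Wellner (1996), Section 3.11] yields the stated inequality provided that, for every real $t$,
$$\log\frac{d\mathbb P_{\beta+t\Delta}}{d\mathbb P_\beta}=-tU_\Delta-\frac{t^2J}2+o_P(1).\tag{20}$$

Let $\mathbb P^t$ be the product of the measures $(1-t\Delta\zeta_c)P_c$ over $c\in e^{-i\beta}\mathcal G_D$. For small $\Delta$ these are probability measures. We have $\Delta^2\sum_c\zeta_c^2\to J$ in probability, because its mean is $\operatorname{Var}U_\Delta$ and its variance is $\tilde O(\Delta^2)$. Expanding the logarithm shows that $\mathbb P^t$ satisfies (20). It remains to show that $\mathbb P^t-\mathbb P_{\beta+t\Delta}\to0$ in total variation.

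The squared Hellinger distance between these products is at most
$$2\sum_c\bigl\|\xi_{e^{-it\Delta}c}-\xi_c+\tfrac12t\Delta\zeta_c\xi_c\bigr\|_\nu^2+\tilde O(\Delta^2).$$
Pixels not contained in $D$ contribute $\tilde O(\Delta)$. Let $c(y)$ be the center of the pixel containing $y$. The rest of the sum is the integral, over the remaining pixels, of
$$\bigl\|\Delta^{-1}(\xi_{e^{-it\Delta}c(y)}-\xi_{c(y)})+\tfrac12t\,\zeta_{c(y)}\xi_{c(y)}\bigr\|_\nu^2.$$
The difference quotient is bounded and tends to $-t\partial_\theta\xi_y$ at each interior point of differentiability. Moreover, $\zeta_{c(y)}\xi_{c(y)}=\zeta_y\xi_y+\tilde O(\Delta)$. By (17) and (18), $\zeta\xi$ tends to $\ell\xi=2\partial_\theta\xi$ in $L_2(dy\otimes\nu)$. The integral therefore tends to zero, which proves (20).

Equality for $\tilde\beta$ follows because (8) holds along every sequence of angles. ∎

### A.6. Proof of Theorem 3

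We use the category argument of the uniform boundedness principle. Let $X$ be the closure of the smooth even functions in the Hölder space $C^s(D)$. We have
$$\|v\|_{C^s}\le\|v\|_\infty+2\|v\|_\infty^{1-s}\operatorname{Lip}(v)^s.\tag{21}$$
By (21) and mollification, $X$ contains all even Lipschitz functions.

Let $\mathcal U\subset X$ be the open set on which the real number $\int_Dy\,g(y)\,dy$ is positive. This point must lie on every axis of $g$, so all members of $\mathcal U$ have a unique axis.

Write $\mathbb P_{g,\beta}$ for the law of the data, and put
$$R_\Delta^T(g,\beta)=\mathbb P_{g,\beta}(|\hat\beta-\beta|>T\Delta).$$
This is lower semicontinuous in $(g,\beta)$, since $\mathbb P_{g,\beta}$ is continuous in total variation. For $\beta'=\beta+3T\Delta$ and small $\Delta$, the two success events are disjoint. Hence
$$R_\Delta^T(g,\beta)+R_\Delta^T(g',\beta')\ge1-\operatorname{TV}(\mathbb P_{g,\beta},\mathbb P_{g',\beta'}).\tag{22}$$
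The same holds for mixtures over $g$ and $g'$. For covariance matrices $\Sigma,\Sigma'\succeq\mathrm{Id}$, Pinsker's inequality and the triangle inequality give
$$\operatorname{TV}\bigl(\mathcal N(f,\Sigma),\mathcal N(f',\Sigma')\bigr)\le\tfrac12|\Sigma^{-1/2}(f-f')|+\tfrac12\|\Sigma-\Sigma'\|_F,\tag{23}$$
where $\|\cdot\|_F$ is the Frobenius norm.

**(a)** Suppose the assertion fails. Then the closed sets $\{\sup_\Delta R_\Delta^T\le0.1\}$, $T\in\mathbb N$, cover $\mathcal U\times\mathbb R$. By Baire's theorem, one of them contains a neighborhood of a point $(g_0,\beta)$ with $g_0$ smooth and $\cos2\beta$ irrational.

Let $Y=e^{-i\beta}\mathcal G_D$ and $0<\eta<\frac12$. Call $c\in Y$ *free* if $\operatorname{dist}(\bar c,Y)>\eta\Delta$. If $c=e^{-i\beta}(x_1+ix_2)$ is not free, then $\Delta^{-1}(x_1\cos2\beta+x_2\sin2\beta)$ lies within $\eta$ of $\mathbb Z+(m+1)/2$. Along each row of the grid, these numbers form an arithmetic progression with irrational step. Weyl's equidistribution theorem, which holds uniformly in the starting point, shows that at most $(2\eta+o(1))m^2$ points are not free.

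With $B(v)=(1-|v|)_+$, define
$$g(y)=g_0(y)+\sum_{c\text{ free}}\{g_0(e^{-3iT\Delta}c)-g_0(c)\}\Bigl\{B\Bigl(\frac{y-c}{\eta\Delta}\Bigr)+B\Bigl(\frac{y-\bar c}{\eta\Delta}\Bigr)\Bigr\}.$$
The perturbation is even, has height $O(\Delta)$ and has Lipschitz constant $O(1/\eta)$. By (21), $g\to g_0$ in $X$.

The mean vectors under $(g,\beta)$ and $(g_0,\beta')$ agree at free points and differ by $O(\Delta)$ at the others. Their squared distance is thus at most $C\eta+o(1)$, with $C$ independent of $\eta$. For small $\eta$ and $\Delta$, (22) and (23) give $0.2\ge\frac12$, a contradiction.

**(b)** Suppose the assertion fails. By Fatou's lemma and Baire's theorem, there are $T$ and a smooth $g_0\in\mathcal U$ such that
$$\sup_\Delta\frac1{2\pi}\int_0^{2\pi}R_\Delta^T(g,\beta)\,d\beta\le0.1\tag{24}$$
for all $g$ near $g_0$ in $X$. We construct a random $g$ that does not depend on $\beta$ and violates (24).

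*The perturbation.* Let $n=m^2$, let $\gamma_1,\dots,\gamma_n$ be independent standard normal variables, and put
$$W(v)=\sqrt{2/n}\sum_{q=1}^n\gamma_q\sin qv,\qquad K(v)=\frac1n\sum_{q=1}^n\cos qv.$$
Then $EW(v)W(v')=K(v-v')-K(v+v')$ and $\int_0^{2\pi}K^2=\pi/n$. Bernstein's inequality gives $\|W'\|_\infty\le n\|W\|_\infty$. A union bound over $O(n)$ equidistant points therefore gives $\|W\|_\infty=O_P(\sqrt{\log n})$.

Let $a=\partial_\theta g_0$, which is odd and satisfies $|a(y)|\le C|y|$. With $h=\Delta^2/20$, define
$$g(y)=g_0(y)+3T\Delta\,a(y)\sum_{x\in\mathcal G_D\setminus\{0\}}B\Bigl(\frac{|y|-|x|}h\Bigr)W(\arg x-\arg y).$$
The sum is odd in $y$, because $W(-v)=-W(v)$ and the grid is invariant under conjugation. So $g$ is even.

Distinct radii of points in $\mathcal G_D$ differ by at least $\Delta^2/8$. Hence at most $n_*=O(\Delta^{-\delta})$ terms are nonzero at any $y$, where $n_*$ is the largest number of points of $\mathcal G_D$ on one circle about $0$. The perturbation thus has height $O(\Delta n_*\|W\|_\infty)$ and Lipschitz constant $O(\Delta^{-1}n_*\|W\|_\infty)$. By (21) and $s<\frac12$,
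$$\|g-g_0\|_{C^s}=O_P\bigl(\Delta^{1-2s}n_*\sqrt{\log n}\bigr)=o_P(1).\tag{25}$$

*The mixture.* Put $\Theta_x=\{\arg x'-\arg x:\ x'\in\mathcal G_D,\ |x'|=|x|\}$ for $x\neq0$, and $\Theta_0=\{0\}$. Then
$$g(e^{-i\beta}x)=g_0(e^{-i\beta}x)+3T\Delta\,a(e^{-i\beta}x)\sum_{v\in\Theta_x}W(\beta+v).$$
Let $A_\beta=\operatorname{diag}(3T\Delta\,a(e^{-i\beta}x))$. The mixture $\bar{\mathbb P}_\beta=E\,\mathbb P_{g,\beta}$ is Gaussian, with mean $f_\beta=(g_0(e^{-i\beta}x))_x$ and covariance $\mathrm{Id}+A_\beta(H-H_\beta)A_\beta\succeq\mathrm{Id}$. Here
$$H(x,x')=\sum_{v\in\Theta_x,\,v'\in\Theta_{x'}}K(v-v'),\qquad H_\beta(x,x')=\sum_{v\in\Theta_x,\,v'\in\Theta_{x'}}K(2\beta+v+v').$$
Put $\Sigma_\beta=\mathrm{Id}+A_\beta HA_\beta$. These matrices have $O(\Delta^{-4})$ entries, $|H(x,x')|\le n_*^2$, and the entries of $A_\beta-A_{\beta'}$ are $O(\Delta^2)$. Therefore
$$\int_0^{2\pi}\|A_\beta H_\beta A_\beta\|_F^2\,d\beta\le\frac{Cn_*^4}n\to0,\qquad\sup_\beta\|\Sigma_\beta-\Sigma_{\beta'}\|_F^2\le Cn_*^4\Delta^2\to0.\tag{26}$$

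*The means.* Distinct points of $\mathcal G_D$ on one circle about $0$ are separated by an angle of at least $\Delta$. Also $K(0)=1$ and $|K(v)|\le1/(n|\sin(v/2)|)$. Hence
$$k_x:=\sum_{v\in\Theta_x}K(v)=1+O(n_*\Delta).$$
Since $K$ is positive definite, so is the kernel $K(v-v')-K(v)K(v')$, by taking a Schur complement. Thus $H\succeq kk^T$. It follows that $\Sigma_\beta\succeq\mathrm{Id}$ and $|\Sigma_\beta^{-1/2}A_\beta k|\le1$.

By Taylor's formula, every entry of $f_\beta-f_{\beta'}-A_\beta k$ is $O(n_*\Delta^2)$. Uniformly in $\beta$, we conclude that
$$|\Sigma_\beta^{-1/2}(f_\beta-f_{\beta'})|\le1+O(n_*\Delta).$$
Together with (23) and (26), this gives
$$\frac1{2\pi}\int_0^{2\pi}\operatorname{TV}(\bar{\mathbb P}_\beta,\bar{\mathbb P}_{\beta'})\,d\beta\le\tfrac12+o(1).$$
But (22), (24) and (25) show that the same average is at least $0.8-o(1)$. This contradiction proves (b). ∎

## References

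Benyamini, Y. and Lindenstrauss, J. (2000). *Geometric Nonlinear Functional Analysis*, Vol. 1. Amer. Math. Soc.

Beran, R. (1974). Asymptotically efficient adaptive rank estimates in location models. *Ann. Statist.* **2** 63–74.

Bigot, J., Loubes, J.-M. and Vimond, M. (2012). Semiparametric estimation of shifts on compact Lie groups for image registration. *Probab. Theory Related Fields* **152** 425–473.

Bissantz, N., Holzmann, H. and Pawlak, M. (2010). Improving PSF calibration in confocal microscopic imaging—estimating and exploiting bilateral symmetry. *Ann. Appl. Stat.* **4** 1871–1891.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* **34** 305–334.

Clarkson, J. A. and Adams, C. R. (1933). On definitions of bounded variation for functions of two variables. *Trans. Amer. Math. Soc.* **35** 824–854.

Colin de Verdière, Y. (1977). Nombre de points entiers dans une famille homothétique de domaines de $\mathbb R^n$. *Ann. Sci. École Norm. Sup.* **10** 559–575.

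Dalalyan, A. S. (2007). Stein shrinkage and second-order efficiency for semiparametric estimation of the shift. *Math. Methods Statist.* **16** 42–62.

Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.* **34** 169–201.

Guo, J. (2015). Lattice points in rotated convex domains. *Rev. Mat. Iberoam.* **31** 411–438.

Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp.* **1** 175–194.

Huber, P. J. (1981). *Robust Statistics*. Wiley.

Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. *J. Econometrics* **38** 301–339.

Pawlak, M. and Liao, S. X. (2002). On the recovery of a function on a circular domain. *IEEE Trans. Inform. Theory* **48** 2736–2753.

Pawlak, M., Panesar, G. S. and Korytkowski, M. (2021). A novel method for invariant image reconstruction. *J. Artif. Intell. Soft Comput. Res.* **11** 69–80.

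Randol, B. (1969). On the Fourier transform of the indicator function of a planar set. *Trans. Amer. Math. Soc.* **139** 271–278.

Stein, E. M. (1993). *Harmonic Analysis*. Princeton Univ. Press.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.

Tomas, P. A. (1975). A restriction theorem for the Fourier transform. *Bull. Amer. Math. Soc.* **81** 477–478.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vimond, M. (2010). Efficient estimation for a subclass of shape invariant models. *Ann. Statist.* **38** 1885–1912.
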